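# Pole Placement and Deadbeat Steady-State Control in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback can move the controllable eigenvalues of a linear system anywhere, and it cannot move the others. We ask what replaces this theorem in a *Markov decision process* (MDP), where the closed loop must remain a Markov chain with a prescribed steady-state distribution. We answer the question completely for finite-memory controllers. A list of numbers is the nonzero spectrum of a closed loop if and only if it is the nonzero spectrum of some ergodic chain, it contains the *fixed modes* of the MDP, and its $k$-th power sum vanishes whenever the MDP has no usable closed walk of length $k$. The controller can be taken arbitrarily close to any feasible stationary policy. We then determine the best *second-largest eigenvalue modulus* (SLEM) of a closed loop with $N$ states. If there are fixed modes, it equals their largest modulus for all large $N$. If there are none and a self-loop is usable, it is zero for all large $N$, so equilibrium is reached exactly in finite time from every initial condition. Otherwise it is $\Theta(N^{-1/F})$, where $F$ is the largest missing closed-walk length. The regime and the limiting rate are computable in polynomial time.

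## 1. Introduction

Corso, Mussi and Metelli (2026) bring the regulation problem of control theory to MDPs. Their *fast-mixing steady-state* (FMSS) problem asks for the stationary policy that converges fastest to a given distribution. The asymptotic rate is the SLEM of the induced chain. Since the SLEM is non-convex in the policy, they minimize the second-largest singular value instead. They leave open how to exploit non-normal dynamics, and how the asymptotic rate trades off against finite-time guarantees.

In linear control, the corresponding problem is settled by *pole placement* (Wonham, 1967). All controllable eigenvalues can be assigned freely, and placing them at zero gives *deadbeat* control, which removes any error in finitely many steps. This suggests our question:

*Which spectra can feedback give to an MDP while holding its steady state fixed?*

FMSS considers only memoryless policies, since memory does not enlarge the set of realizable targets (Akshay et al., 2013). We allow finite memory, the analogue of a dynamic compensator, and we count *all* eigenvalues of the joint chain of state and memory. The controller must therefore recover from any disturbance, including one to its own memory. The linear theory does not apply directly. Gains are bounded because they are probabilities, the controller sees one trajectory instead of a distribution, and the memory brings eigenvalues of its own.

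The closest work concerns *lifted* Markov chains (Diaconis et al., 2000; Chen et al., 1999), which add memory to the graph setting of Boyd et al. (2004). Gade and Overton (2007) optimize the SLEM within one family of lifts. Apers et al. (2017) reach the target exactly in diameter time, using a lift that stores the initial node and a clock. That lift is reducible and must be initialized, and their irreducible variant converges only approximately. Without an underlying system to control, the nonzero spectra of ergodic chains were characterized by Boyle and Handelman (1991); see Laffey (2012) for a constructive version. Finally, Schramm proved that a finitely dependent proper coloring of $\mathbb Z$ cannot be a function of a finite Markov chain (Holroyd & Liggett, 2016, Proposition 3). His result already rules out exact mixing without self-loops. We know of no earlier characterization of the achievable spectra, for MDPs or for lifts.

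**Original Contributions.**

- In Section 3, we formulate the problem and define its two obstructions: fixed modes and missing closed-walk lengths.
- In Section 4, we show that the MDP imposes no other obstruction (Theorem 4.1). Any achievable spectrum can be obtained while changing the transient of a given feasible policy arbitrarily little.
- In Section 5, we determine the optimal SLEM as a function of memory (Theorem 5.1). As a special case, every ergodic chain with a self-loop has an ergodic lift that mixes exactly in finite time (Corollary 5.2).

The proofs are in Appendices A–D.

## 2. Preliminaries

**Notation.** Distributions are row vectors and functions are column vectors. We write $\|M\|_\infty$ for the largest absolute row sum of $M$. A stochastic matrix $Q$ is *primitive* if it is irreducible and aperiodic. Its SLEM $\nu(Q)$ is the largest modulus of an eigenvalue other than $1$, or $0$ if there is none. Its *nonzero spectrum* is the list of nonzero eigenvalues with algebraic multiplicity. These are the reciprocals of the roots of $\det(I-zQ)$, and

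$$-\log\det(I-zQ)=\sum_{k\ge1}\operatorname{tr}(Q^k)\,z^k/k .$$

For any power series $f$ with $f(0)=1$, we accordingly define its *power sums* $\tau_k$ by $-\log f=\sum_{k\geq1}\tau_kz^k/k$.

**Markov Decision Processes.** An MDP has a finite state set $\mathcal S$, finitely many actions at each state, and a kernel $p(s'|s,a)$. A stationary policy $\pi$ induces $P^\pi(s,s')=\sum_a\pi(a|s)p(s'|s,a)$. We fix a target distribution $\eta$ and call $\pi$ *feasible* if $\eta P^\pi=\eta$.

**Assumption 2.1.** *Some feasible policy induces a primitive matrix.*

This implies $\eta>0$. It holds for every realizable target of an ergodic MDP, which is the setting of Corso et al. (2026). In particular, it covers targets on the boundary of the realizable set.

**Spectra of Ergodic Chains.** We use the following result. It is usually stated for primitive nonnegative matrices, which a diagonal similarity makes stochastic when the Perron value is $1$.

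**Theorem 2.1** (Boyle & Handelman, 1991). *A list $\Lambda=(\lambda_1,\dots,\lambda_m)$ of nonzero complex numbers, with $\tau_k=\sum_i\lambda_i^k$, is the nonzero spectrum of a primitive stochastic matrix if and only if:*

- **(C1)** *$\Lambda$ is invariant under conjugation, one entry equals $1$, and all other entries have modulus less than $1$;*
- **(C2)** *$\tau_k\ge0$ for all $k\geq1$, and $\tau_k>0$ implies $\tau_{jk}>0$ for all $j\ge1$.*

## 3. Problem Formulation

### 3.1. Finite-Memory Controllers

A *controller* has a finite set $\mathcal X$ of *configurations*, which represent pairs of state and memory content. A map $\phi:\mathcal X\to\mathcal S$ returns the state. In configuration $x$, the controller draws an action $a\sim\alpha(\cdot|x)$ and observes $s'\sim p(\cdot|\phi(x),a)$. It then draws its next configuration from a law $\psi(\cdot|x,a,s')$ on $\phi^{-1}(s')$. The *closed loop* is

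$$Q(x,x')=\sum_a\alpha(a|x)\,p(\phi(x')|\phi(x),a)\,\psi(x'|x,a,\phi(x')).$$

Let $\Phi(x,s)=\mathbf 1\{\phi(x)=s\}$. The controller *realizes* $\eta$ if $Q$ is primitive and its stationary law $\xi$ satisfies $\xi\Phi=\eta$. Its *size* is $|\mathcal X|$. For $N\ge|\mathcal S|$, define

$$\nu_N:=\inf\{\nu(Q):\ \text{the controller realizes }\eta\text{ and has size at most }N\}.$$

The case $N=|\mathcal S|$ is FMSS with its exact SLEM objective. Allowing transient configurations would not lower $\nu_N$, since deleting them only removes eigenvalues.

### 3.2. Two Obstructions

**Usable actions.** A pair $(s,a)$ is *usable* if $\pi(a|s)>0$ for some feasible $\pi$. A *reference policy* is a feasible policy that is positive on all usable pairs. By convexity, reference policies exist and are dense among feasible policies. Fix one, $\pi$, and write $P=P^\pi$. Assumption 2.1 makes $P$ primitive.

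**Fixed modes.** Let $\mathcal B$ be the span of the row vectors $p(\cdot|s,a)-p(\cdot|s,a')$, over usable pairs $(s,a)$ and $(s,a')$. Define

$$U=\{v\in\mathbb R^{\mathcal S}: bv=0\ \ \forall b\in\mathcal B\},\qquad V=\{v: P^kv\in U\ \ \forall k\ge0\}.$$

Thus $U$ consists of the functions whose one-step expectation does not depend on the usable action played, and $V$ is the largest $P$-invariant subspace of $U$. All reference policies act identically on $U$, so neither $V$ nor $P|_V$ depends on $\pi$. Note that $\mathbf 1\in V$.

The *fixed modes* are the eigenvalues of $P|_V$ other than $0$ and $1$, with multiplicity. We write $\rho$ for their largest modulus, with $\rho=0$ if there are none, and set $f_V(z)=\det(I-zP|_V)$.

**Missing lengths.** Let $G$ be the directed graph of the positive entries of $P$. Let $F$ be the largest $k\ge1$ such that $G$ has no closed walk of length $k$, with $F=0$ if there is no such $k$. Then $F=0$ exactly when $G$ has a self-loop. Wielandt's bound for primitive matrices gives $F\le(|\mathcal S|-1)^2$.

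For rational data, all these objects are computable in polynomial time, with $\rho$ computed to any given precision. Usability is a linear program, only $k<|\mathcal S|$ matters in the definition of $V$, and $F$ is found from Boolean powers of $P$.

## 4. Analysis of the Achievable Spectra

A controller realizing $\eta$ is *$\delta$-faithful* to $\pi$ if $\|\alpha(\cdot|x)-\pi(\cdot|\phi(x))\|_1\le\delta$ for every $x$, and its stationary state-action distribution is exactly $\eta(s)\pi(a|s)$.

**Theorem 4.1** (Pole Placement). *Under Assumption 2.1, a list $\Lambda$ of nonzero complex numbers is the nonzero spectrum of a controller realizing $\eta$ if and only if it satisfies (C1), (C2), and:*

- **(C3)** *$\Lambda$ contains the fixed modes, with multiplicity;*
- **(C4)** *$\tau_k=0$ whenever $G$ has no closed walk of length $k$.*

*In that case, for every reference policy $\pi$ and every $\delta>0$, the controller can be chosen $\delta$-faithful to $\pi$.*

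Condition (C3) is the obstruction familiar from linear systems. Condition (C4) comes from positivity and has no linear counterpart. The strength of the actions plays no role, since only the span $\mathcal B$ enters.

The theorem has content even with one action per state. Then $V=\mathbb R^{\mathcal S}$, and it characterizes the nonzero spectra of the primitive chains that lump onto a given chain $P$. With one state, it reduces to Theorem 2.1.

Faithfulness preserves the long-run average of every reward function. It also nearly preserves the transient.

**Proposition 4.2.** *Let $C_\pi=\sum_{t\ge0}\|P^t-\mathbf 1\eta\|_\infty<\infty$. A $\delta$-faithful controller satisfies $\|Q^t\Phi-\Phi P^t\|_\infty\le C_\pi\delta$ for all $t\ge0$.*

We may take $\pi$ arbitrarily close to the singular-value-optimal policy of Corso et al. (2026). Its finite-time guarantee for the law of the state then survives, up to an arbitrarily small additive error, under any achievable spectrum. In this sense, memory removes the trade-off between finite-time and asymptotic performance.

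**Proof idea.** We first run an independent chain alongside $P$, chosen so that the product has the desired traces up to a high order. The remaining discrepancy is exponentially small, and a weak feedback with unbounded delays on one extra memory bit cancels it. We then make the delays bounded while keeping the determinant *exactly* as prescribed. This is the only step that alters the actions, and it is where (C3) is needed. Finally, we implement the delayed feedback as a finite Markov chain without creating any further nonzero eigenvalue.

## 5. Optimal Rates

**Theorem 5.1** (Rate versus Memory). *Under Assumption 2.1, $\nu_N\ge\rho$ for every $N$. Moreover:*

1. *If $\rho>0$, then $\nu_N=\rho$ for all large $N$.*
2. *If $\rho=0$ and $F=0$, then $\nu_N=0$ for all large $N$.*
3. *If $\rho=0$ and $F\ge1$, there is a constant $C$, independent of $N$, such that*
$$(N-1)^{-1/F}\le\nu_N\le C\,N^{-1/F}.$$

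*For any reference policy and any $\delta>0$, the upper bounds are attained by $\delta$-faithful controllers for all large $N$. The threshold on $N$ and the constant $C$ may depend on these choices.*

A primitive matrix has SLEM zero exactly when $Q^T=\mathbf 1\xi$ for some $T$. Hence **deadbeat control is possible if and only if there are no fixed modes and some self-loop is usable**.

This is the generic case when there are at least two actions per state and the target is realized by a full-support policy. Indeed, outside a proper algebraic set of kernels, self-loops exist and $\mathcal B$ contains all zero-sum vectors.

**Example (two states).** Let the two actions switch the state with probability $0.1$ and $0.2$, and let $\eta$ be uniform. Every decision rule multiplies the difference between two state distributions by at least $0.6$. So no Markov policy, even a time-varying one, converges faster than $0.6^t$ from both initial states. Here $U$ contains only constants and $F=0$, so a finite-memory controller is deadbeat.

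**Example (grid-world).** Consider the $8\times8$ grid of Corso et al. (2026, Appendix F) with the uniform target, where their policy has SLEM $0.9564$. The uniform policy is feasible. A function in $U$ must agree on the four destinations of each cell, where a blocked move has the cell itself as destination. These equalities link all cells of the same checkerboard color, and boundary cells link the two colors. Thus $\rho=0$ and $F=0$, and the optimal SLEM with memory is $0$.

**Remark 5.1** (Unbounded memory). Let $v$ be an eigenvector of $P|_V$ for a fixed mode $\lambda$, so that $\eta v=0$. Every history-dependent policy that plays usable actions has $\mathbb E[v(S_t)\mid S_0=s]=\lambda^tv(s)$. Started at a maximizer of $|v|$, it stays at total variation distance at least $|\lambda|^t/2$ from $\eta$. So when all actions are usable, no policy of any kind beats the rate $\rho$.

Our results also apply to lifts. Let $P$ be primitive with stationary law $\eta$. An *ergodic lift* of $P$ is a primitive chain $Q$, with stationary law $\xi$ and a map $\phi$ to $\mathcal S$, that reproduces the flows of $P$ (Chen et al., 1999):

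$$\sum_{\phi(x)=s,\ \phi(x')=s'}\xi(x)Q(x,x')=\eta(s)P(s,s').$$

**Corollary 5.2** (Lifts). *The nonzero spectra of the ergodic lifts of $P$ are exactly the lists satisfying (C1), (C2) and (C4). If $P$ has a positive diagonal entry, some ergodic lift reaches equilibrium exactly in finite time from every initial state. Otherwise, the best SLEM of an ergodic lift with at most $N$ states is $\Theta(N^{-1/F})$.*

For simple random walk on a cycle of fixed odd length $n\ge3$, for instance, the optimum is $\Theta(N^{-1/(n-2)})$.

## 6. Conclusions

We characterized the closed-loop spectra of an MDP with a prescribed steady state. With finite memory, the limiting value of the non-convex SLEM objective is the spectral radius of an explicit matrix, and we determined how it is approached as memory grows.

The construction proves existence and gives no useful bound on the memory or on the deadbeat horizon. The memory cannot be bounded in terms of the numbers of states and actions alone: a deadbeat closed loop has trace $1$, so its size is at least $1/\max_{s,a}p(s|s,a)$. The horizon remains subject to conductance lower bounds (Chen et al., 1999). Sharp instance-dependent bounds on both quantities are open.

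## A. Proofs of the Main Results

All existence statements follow from the next proposition, proved in Appendix C. We write $g_D$ for the Taylor polynomial of $g$ of order $D$.

**Proposition A.1.** *Let $g$ be an entire function with real coefficients, with $g(0)=1$ and no zero in $|z|\le1$. Suppose that the power sums of $f=f_Vg$ satisfy (C2) and (C4). Fix a reference policy $\pi$ and $\delta>0$. Then there is $C_0$ such that, for all large $D$, some $\delta$-faithful controller of size at most $C_0D$ has*

$$\det(I-zQ)=f_V(z)\,g_D(z).$$

**Proof of Theorem 4.1.** Suppose that a controller realizes $\eta$. Conditions (C1) and (C2) follow from Theorem 2.1. The policy

$$\bar\pi(a|s)=\eta(s)^{-1}\sum_{\phi(x)=s}\xi(x)\alpha(a|x)$$

is feasible, because $\eta P^{\bar\pi}=\xi Q\Phi=\eta$. Since $\xi>0$, the controller plays only usable actions. Every closed walk of $Q$ therefore projects to a closed walk of $G$ of the same length, which gives (C4).

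For the same reason, $Q\Phi v=\Phi Pv$ for all $v\in U$. The map $v\mapsto\Phi v$ is injective, since $\eta>0$ forces $\phi$ to be onto. So $\Phi V$ is $Q$-invariant and $Q|_{\Phi V}$ is similar to $P|_V$. This gives (C3).

Conversely, assume (C1)–(C4) and put $f=\prod_i(1-\lambda_iz)$. By (C1) and (C3), $g=f/f_V$ is a real polynomial without zeros in the closed unit disc. Apply Proposition A.1 with a large $D\ge\deg g$. ∎

**Proof of Proposition 4.2.** The matrix $E=Q\Phi-\Phi P$ satisfies $\|E\|_\infty\le\delta$ and $E\mathbf 1=0$. Hence

$$Q^t\Phi-\Phi P^t=\sum_{j=0}^{t-1}Q^{t-1-j}E\,(P^j-\mathbf 1\eta),$$

and the bound follows by taking norms. ∎

**Proof of Theorem 5.1.** Condition (C3) gives $\nu_N\ge\rho$. If $F\ge1$, condition (C4) gives $0=\operatorname{tr}Q^F\ge1-(N-1)\nu(Q)^F$ for every controller of size at most $N$ realizing $\eta$. This proves the lower bounds.

For the upper bounds, let $\sigma_k=\operatorname{tr}((P|_V)^k)$, which tends to $1$. Choose $k_0\ge F$ such that $\sigma_k>0$ for all $k>k_0$. If $\rho=0$, then every $\sigma_k$ equals $1$ and we take $k_0=F$. Set

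$$g(z)=\exp\sum_{k=1}^{k_0}\sigma_kz^k/k .$$

The power sums of $f_Vg$ are $0$ for $k\le k_0$ and $\sigma_k>0$ for $k>k_0$. They satisfy (C2) and (C4), so Proposition A.1 applies.

*Case 1.* The function $g$ has no zeros, and $g_D\to g$ locally uniformly. For large $D$, the polynomial $g_D$ therefore has no zero in $|z|\le1/\rho$, and the controller has SLEM $\rho$.

*Case 2.* Here $g=1$ and $f_V=1-z$, so the controller has SLEM $0$.

*Case 3.* Put $R=\frac12(D/(4F))^{1/F}$, with $D$ large enough that $R\ge1$. On $|z|=2R$ we have $|g|\le\exp(F(2R)^F)=e^{D/4}$. On $|z|\le R$, Cauchy's estimate then gives

$$|g-g_D|\le2^{-D}e^{D/4}<e^{-D/4}\le|g|.$$

Thus $g_D$ has no zero in $|z|\le R$, and the controller has SLEM at most $2(4F/D)^{1/F}$. Take $D=\lfloor N/C_0\rfloor$, and enlarge $C$ to cover the finitely many small $N$. ∎

**Proof of Corollary 5.2.** Consider the deterministic MDP in which an action at $s$ selects any $s'$ with $P(s,s')>0$. The policy $\pi(s'|s)=P(s,s')$ is a reference policy. Every ergodic lift is a controller realizing $\eta$, and every faithful controller is an ergodic lift.

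If $v\in V$, then $v(s_t)=(P^tv)(s_0)$ along every path $s_0,\dots,s_t$ of $G$, by induction on $t$. Choosing $t$ with $P^t>0$ shows that $v$ is constant. So there are no fixed modes, and Theorems 4.1 and 5.1 give the claims. ∎

## B. Implementing Delayed Feedback

The controller below stores a past observation and its age, like the lifts of Apers et al. (2017). Refreshing the observation at *geometric* times is what makes the determinant identity exact. Computing nonzero spectra through return series is a standard device of symbolic dynamics (see Boyle & Schmieding, 2020).

**Lemma B.1.** *Let $W$ be a primitive stochastic matrix on $\mathcal Y$ with stationary law $\zeta$. Let $\phi:\mathcal Y\to\mathcal S$, with matrix $\Phi$, satisfy $W\Phi=\Phi P$. Let $\theta\in(0,1)$ and $\kappa=1-\theta$. Given matrices $E_1,\dots,E_n$ with $n\geq1$, define $K_0=I$ and $K_t=K_{t-1}W+E_t$. Suppose that for $1\le t\le n$:*

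1. *$K_t$ is stochastic and $\zeta E_t=0$;*
2. *for each $y\in\mathcal Y$, some stationary policy $\pi_{y,t}$ satisfies $K_{t-1}(y,\cdot)\Phi P^{\pi_{y,t}}=K_t(y,\cdot)\Phi$.*

*Then there is a controller of size at most $n|\mathcal Y|^2+|\mathcal Y|$, playing only $\pi$ and the $\pi_{y,t}$, with*

$$\det(I-zQ)=\det\Big(I-zW-\sum_{t=1}^n\kappa\theta^{t-1}E_tz^t\Big).$$

*Its closed loop has a strictly positive invariant law with state marginal $\eta$.*

*Proof.* The configurations are the triples $(y,t,w)$ with $0\le t<n$ and $K_t(y,w)>0$, and the pairs $(*,w)$ with $w\in\mathcal Y$. The state is $\phi(w)$. A step first produces a new coordinate $w'$:

- From $(y,t,w)$, play $\pi_{y,t+1}$ and observe $s'$. Draw $w'$ from $K_{t+1}(y,\cdot)$ conditioned on $\phi(w')=s'$.
- From $(*,w)$, play $\pi$ and observe $s'$. Draw $w'$ from $W(w,\cdot)$ conditioned on $\phi(w')=s'$.

By hypothesis 2 and $W\Phi=\Phi P$, these conditional laws are defined for every $s'$ that can occur. Next, independently with probability $\kappa$, *restart* at $(w',0,w')$. Otherwise, move from $(y,t,w)$ to $(y,t+1,w')$ if $t+1<n$, and to $(*,w')$ in all remaining cases.

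Extend the recursion by $E_t=0$ for $t>n$. Start at $(y,0,y)$ and condition on no restart during the first $t-1$ steps. By induction, the last coordinate after step $t$ has law $K_t(y,\cdot)$. The first-return series of the restart configurations is therefore

$$\Theta(z)=\sum_{t\ge1}\kappa\theta^{t-1}K_tz^t .$$

On the other configurations, $Q$ is block triangular, with a nilpotent block and the block $\theta W$. The Schur complement formula gives, for small $|z|$,

$$\det(I-zQ)=\det(I-\Theta(z))\det(I-\theta zW).$$

The recursion for $K_t$ gives $\Theta(z)(I-\theta zW)=\kappa zW+\sum_t\kappa\theta^{t-1}E_tz^t$. Hence

$$(I-\Theta(z))(I-\theta zW)=I-zW-\sum_t\kappa\theta^{t-1}E_tz^t,$$

which proves the determinant identity.

Finally, $\zeta K_t=\zeta$ for all $t$. Define the positive probability distribution

$$\xi(y,t,w)=\kappa\theta^t\zeta(y)K_t(y,w),\qquad \xi(*,w)=\theta^n\zeta(w).\tag{1}$$

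After one step from $\xi$, the restart configurations receive $\kappa\zeta$. The configuration $(y,t+1,w')$ receives $\kappa\theta^{t+1}\zeta(y)K_{t+1}(y,w')$. The starred configurations receive $\theta(\kappa\theta^{n-1}+\theta^n)\zeta=\theta^n\zeta$. So $\xi$ is invariant. Its state marginal is $\zeta\Phi$, which is $P$-invariant and hence equals $\eta$. ∎

## C. Proof of Proposition A.1

Let $\tau_k$ be the power sums of $f$, and let $p_k=\operatorname{tr}P^k$. Choose $r\in(\nu(P),1)$ such that $g$ has no zero in $|z|\le1/r$. The logarithmic derivative of $f/(1-z)$ is analytic in a neighborhood of that disc. Hence there is $C_1$ with

$$|\tau_k-1|\le C_1r^k,\qquad|p_k-1|\le C_1r^k\qquad(k\ge1).\tag{2}$$

Fix $\theta\in(r,1)$ and $\kappa=1-\theta$. Let $\mathcal R$ be the Banach algebra of real power series with finite norm $\|a\|=\sum_t|a_t|\theta^{-t}$. For matrices over $\mathcal R$, put $\|M\|=\sum_t\|M_t\|_\infty\theta^{-t}$, where $M_t$ is the coefficient of $z^t$. Both $g$ and $1/g$ belong to $\mathcal R$.

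### C.1. Matching the Low-Order Traces

Choose $k_1$ so large that

$$(2C_1+1)r^{k_1}\le\tfrac12,\qquad(6C_1+2)\sum_{k>k_1}(r/\theta)^k\le\log(1+\kappa/2).\tag{3}$$

For $k\le k_1$, set $c_k=\tau_k/p_k$ if $\tau_k>0$, and $c_k=0$ otherwise. Condition (C4) guarantees $p_k>0$ in the first case. Let

$$h(z)=\exp\sum_{k\le k_1}(1-c_k)z^k/k .$$

The power sums of $(1-z)h$ are $c_k$ for $k\le k_1$ and $1$ afterwards.

For a large $m\ge k_1$, the Taylor polynomial $h_m$ has no zero in $|z|\le1/r$ and satisfies $|z(h_m'/h_m-h'/h)|\le1$ there. The first $k_1$ power sums of $(1-z)h_m$ are still $c_k$. Denote the later ones by $c_k$ as well. Cauchy's estimate gives $|c_k-1|\le r^k$ for $k>k_1$.

The reciprocal roots of $(1-z)h_m$ satisfy (C1). They also satisfy (C2), because $c_k$ has the sign of $\tau_k$ for $k\le k_1$ and is positive afterwards. Theorem 2.1 thus provides a primitive stochastic matrix $P_c$, on some set $\mathcal C$, with $\operatorname{tr}P_c^k=c_k$ for all $k$.

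The matrix $W_0=P\otimes P_c$ is primitive, with traces $q_k:=\operatorname{tr}W_0^k=p_kc_k$. For $k>k_1$, we have $|q_k-1|\le(2C_1+1)r^k\le\frac12$ by (2) and (3). Therefore

$$q_k=\tau_k\quad(k\le k_1),\qquad|1-\tau_k/q_k|\le(6C_1+2)r^k\quad(k>k_1).\tag{4}$$

### C.2. A Solution with Unbounded Delays

Define

$$\ell(z)=\sum_{k>k_1}\Big(1-\frac{\tau_k}{q_k}\Big)\frac{z^k}{k},\qquad\gamma=1-e^{\ell}.$$

By (3) and (4), $\|\gamma\|\le e^{\|\ell\|}-1\le\kappa/2$. We can thus write $\gamma(z)=\sum_{t\ge1}\kappa\theta^{t-1}e_tz^t$ with $|e_t|\le\frac12$.

Now add one memory bit. Let $\mathcal Y=\mathcal S\times\mathcal C\times\{\pm1\}$, let $\phi$ be the projection onto $\mathcal S$, and set

$$J=\tfrac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad H=I-J,\qquad W=W_0\otimes J,\qquad\Delta^\infty(z)=\gamma(zW_0)\otimes H .$$

The matrix $W$ is primitive and satisfies $W\Phi=\Phi P$. Its stationary law $\zeta$ is uniform in the bit. Since the rows and columns of $H$ sum to zero, $\Delta^\infty\Phi=0$ and $\zeta\Delta^\infty=0$.

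The matrices $J$ and $H$ are complementary projections of rank one. So $M^\infty:=I-zW-\Delta^\infty$ is similar to the direct sum of $I-zW_0$ and $\exp\ell(zW_0)$. Using (4),

$$\det M^\infty=\exp\Big(-\sum_{k\ge1}\frac{q_kz^k}{k}+\sum_{k>k_1}\frac{(q_k-\tau_k)z^k}{k}\Big)=f(z).\tag{5}$$

### C.3. Bounding the Delays

Simply truncating $\Delta^\infty$ would change the determinant and create unwanted eigenvalues. The next lemma avoids this.

**Lemma C.1.** *For every $L\ge1$ and $\varepsilon>0$, there is $d_0$ with the following property. For all large $D$, there is a polynomial matrix $\Delta$ of degree at most $D+d_0$ such that $\det(I-zW-\Delta)=f_Vg_D$, and $\Delta':=\Delta-\Delta^\infty$ satisfies*

$$\Delta'\equiv0\pmod{z^L},\qquad\|\Delta'\|\le\varepsilon,\qquad\zeta\Delta'=0,\qquad\Delta'\Phi v=0\ \ \forall v\in U.$$

*Proof.* Choose a basis adapted to the flag

$$\operatorname{span}(\mathbf 1)\subseteq\Phi V\subseteq\Phi U\subsetneq\mathbb R^{\mathcal Y}.$$

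Take $\mathbf 1$ as its first vector and give all other vectors $\zeta$-mean zero. The first coordinate functional is then $\zeta$. In this basis,

$$M^\infty=\begin{pmatrix}M_{11}&M_{12}&M_{13}\\0&M_{22}&M_{23}\end{pmatrix}.$$

The column groups correspond to $\Phi V$, the rest of the basis of $\Phi U$, and the remaining vectors. The row groups correspond to $\Phi V$ and everything else.

Since $\Delta^\infty\Phi=0$, the first two column groups are those of $I-zW$ and are polynomial. In particular, $\det M_{11}=f_V$, so (5) gives $\det(M_{22}\ M_{23})=g$. Since $\zeta M^\infty=(1-z)\zeta$, the first row of $M_{13}$ is zero.

We claim that $M_{22}(z)$ has full column rank at every $z\in\mathbb C$, which is the rank condition of Hautus (1969). Work with complexified spaces, and suppose that $v\in U$ and $(I-zP)v\in V$. If $z=0$, then $v\in V$. If $z\ne0$, then $V+\mathbb Cv$ is a $P$-invariant subspace of $U$, so again $v\in V$. This proves the claim.

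By the Smith normal form over $\mathbb R[z]$, there is a polynomial matrix $\Gamma$ with constant nonzero determinant such that

$$\Gamma\,(M_{22}\ \ M_{23})=\begin{pmatrix}I&Z_1\\0&Z_2\end{pmatrix}.$$

If $U=V$, the identity block and $Z_1$ are absent. The square block $Z_2$ is always present. Rescaling the last row of $\Gamma$, we may assume $\det\Gamma=1$, so $\det Z_2=g$. Since $g$ is invertible in $\mathcal R$, we can write $Z_2=\operatorname{diag}(g,1,\dots,1)\Sigma$, where $\Sigma$ has entries in $\mathcal R$ and determinant $1$.

By Lemma D.1, $\Sigma$ is a finite product of elementary matrices. Truncate the off-diagonal entry of each factor at degree $j$. The product $\Sigma^{(j)}$ of the truncated factors is polynomial and still has determinant *exactly* $1$. Let $Z_1^{(j)}$ and $M_{13}^{(j)}$ be the entrywise truncations at degree $j$. Obtain $M$ from $M^\infty$ by the replacements

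$$M_{13}\to M_{13}^{(j)},\qquad M_{23}\to\Gamma^{-1}\begin{pmatrix}Z_1^{(j)}\\ \operatorname{diag}(g_D,1,\dots,1)\,\Sigma^{(j)}\end{pmatrix}.$$

Then $M$ is polynomial and $\det M=f_Vg_D$. It agrees with $M^\infty$ in the first row and in the first two column groups. If $j,D\ge L$, it also agrees with $M^\infty$ modulo $z^L$.

Return to the standard basis. As $\min(j,D)\to\infty$, we have $\|M-M^\infty\|\to0$. Fix $j\ge L$ such that this norm is at most $\varepsilon$ for all $D\ge j$. With $j$ fixed, $\deg M\le D+d_0$ for some $d_0\geq0$. The matrix $\Delta=I-zW-M$ has all the required properties. ∎

### C.4. Checking Positivity

Choose $L\ge2$ with $W_0^{L-1}>0$, and let $c>0$ be the smallest entry of this matrix. All entries of $W_0^t$ are then at least $c$ for $t\ge L-1$. Apply Lemma C.1 with this $L$ and a small $\varepsilon\le\kappa c/8$, to be fixed independently of $D$. Put $n=D+d_0$ and write

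$$\Delta=\sum_{t=1}^n\kappa\theta^{t-1}E_tz^t,\qquad E_t=e_t\,W_0^t\otimes H+E'_t .$$

Then $E'_t=0$ for $t<L$, and $\sum_t\|E'_t\|_\infty\le\varepsilon/\kappa$. Also $\zeta E'_t=0$, and $E'_t\Phi v=0$ for all $v\in U$. We verify the two hypotheses of Lemma B.1.

*Hypothesis 1.* We have $\zeta E_t=0$. Since $HJ=0$, induction gives

$$K_t=W_0^t\otimes(J+e_tH)+\sum_{j\le t}E'_jW^{t-j}\qquad(t\ge1).$$

The first term is stochastic, and the entries of $J+e_tH$ are at least $\frac14$. The second term has zero row sums because $\mathbf 1\in U$. It vanishes for $t<L$, and its entries are always at most $c/8$ in modulus. So every $K_t$ is stochastic, and all its entries are at least $c/8$ when $t\ge L-1$.

*Hypothesis 2.* Put $\mu_{y,t}=K_{t-1}(y,\cdot)\Phi$ and $b_{y,t}=E'_t(y,\cdot)\Phi$. Then

$$K_t(y,\cdot)\Phi=\mu_{y,t}P+b_{y,t}.$$

The vector $b_{y,t}$ annihilates $U$, so it lies in $\mathcal B$. By the definition of $\mathcal B$, there is a fixed linear map $b\mapsto\beta^b$, from $\mathcal B$ to arrays supported on usable pairs, such that

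$$\sum_a\beta^b(s,a)=0\ \ \forall s,\qquad\sum_{s,a}\beta^b(s,a)\,p(\cdot|s,a)=b .$$

For $t<L$, set $\pi_{y,t}=\pi$. For $t\ge L$, set

$$\pi_{y,t}(a|s)=\pi(a|s)+\frac{\beta^{b_{y,t}}(s,a)}{\mu_{y,t}(s)}.$$

Here $\mu_{y,t}(s)\ge c/8$ and $\|b_{y,t}\|_1\le\varepsilon/\kappa$, and $\pi$ is positive on usable pairs. We can therefore fix $\varepsilon$, independently of $y$, $t$ and $D$, so that every $\pi_{y,t}(\cdot|s)$ is a distribution within $\delta$ of $\pi(\cdot|s)$ in $\ell^1$. By construction, $\mu_{y,t}P^{\pi_{y,t}}=\mu_{y,t}P+b_{y,t}$, as required.

Lemma B.1 now gives a controller with $\det(I-zQ)=f_Vg_D$. Its size is at most $(D+d_0)|\mathcal Y|^2+|\mathcal Y|\le C_0D$, with $C_0$ independent of $D$.

Its closed loop has a strictly positive invariant law, so it has no transient configurations. For large $D$, the only zero of $f_Vg_D$ in the closed unit disc is a simple zero at $1$. Hence the closed loop has a single recurrent class and is aperiodic. It is thus primitive, and the controller realizes $\eta$.

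Finally, by (1) and the linearity of $b\mapsto\beta^b$, the stationary state-action distribution is

$$\eta(s)\pi(a|s)+\sum_{t=1}^n\kappa\theta^{t-1}\beta^{\,\zeta E'_t\Phi}(s,a)=\eta(s)\pi(a|s).$$

The controller is therefore $\delta$-faithful. ∎

## D. Auxiliary Lemma

A matrix is *elementary* if it differs from the identity in at most one entry, which lies off the diagonal. The following fact is standard for commutative Banach algebras (see Milnor, 1971, §7). We include its proof for our algebra.

**Lemma D.1.** *Every square matrix $\Sigma$ over $\mathcal R$ with determinant $1$ is a finite product of elementary matrices over $\mathcal R$.*

*Proof.* The case of size one is trivial. Suppose first that $\Sigma$ is close to $I$. In Gaussian elimination, every pivot is then close to $1$ and hence invertible. Elementary operations thus reduce $\Sigma$ to a diagonal matrix of determinant $1$. Such a matrix is a product of matrices that act as $\operatorname{diag}(u,u^{-1})$ on two coordinates. Each of these equals $w(u)w(-1)$, where

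$$w(u)=\begin{pmatrix}1&u\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-u^{-1}&1\end{pmatrix}\begin{pmatrix}1&u\\0&1\end{pmatrix}.$$

In general, consider the path $\Sigma_v(z)=\Sigma(vz)$ for $v\in[0,1]$. It has determinant $1$ and is norm-continuous by dominated convergence. Its inverse is the adjugate, which is also continuous. For a sufficiently fine partition $0=v_0<\dots<v_m=1$, every factor in parentheses in

$$\Sigma=\Sigma_0\,(\Sigma_{v_0}^{-1}\Sigma_{v_1})\cdots(\Sigma_{v_{m-1}}^{-1}\Sigma_{v_m})$$

is close to $I$. The remaining factor $\Sigma_0$ is a real matrix of determinant $1$, hence a product of real elementary matrices. ∎
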